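\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\bar\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\title{Exact Certificate-based Synthesis of Coordinated Voltage Control for
Linearized Radial Networks with Bus-wise Disturbance Bounds or Uniform Feeder $R/X$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pantazis and Chong design a coordinated voltage controller together with all-time
voltage certificates by linear programming. Their conditions are only sufficient, and
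their certificates always exceed the uncontrolled load-induced deviation. For the same
linearized DistFlow model, we determine which certificates can be achieved by any
controller, nonlinear and centralized ones included, under inverter limits and a given
measurement latency. Load disturbances lie in a symmetric box and may have ramp limits.
The box bounds either the voltage disturbance at each bus, with arbitrary impedances, or
the loads themselves, with a common $R/X$ ratio on the feeder segments. On line feeders
with full communication and no service reactance at inverter buses, an affine law acting
on saturated measurements is optimal, so one linear program gives exactly the achievable
certificates. Service reactances can destroy this exactness, but cost only a local term
that does not depend on the feeder length. On arbitrary trees with arbitrary service
lines, optimal certificates are still computable in polynomial time, and a controller
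that solves a quadratic program online attains them. Every certificate of Pantazis and
Chong's synthesis theorem is strictly improved at every bus.
\end{abstract}

\section{Introduction}

A voltage certificate assigns to each bus of a distribution network a bound on its voltage
deviation that holds at all times and for all admissible disturbances. When the certificate
is too large, the operator needs to know why. The analysis may be conservative, the
controller architecture may be too narrow, or the installed inverters may be insufficient.
Sufficient conditions cannot separate these causes. This calls for a description of all
certificates that a given network can achieve.

All-time bounds for local droop control on the linearized DistFlow model \cite{BW} were
obtained in \cite{CUS}. Pantazis and Chong \cite{PC} made them bus dependent and turned them
into design variables. Their main result \cite[Theorem~4]{PC} states that each feasible point
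of a linear program yields a coordinated controller with certified voltages and inverter
commands. A sequel \cite{PBC} gives sufficient matrix inequalities for a fixed droop law under
attacks. Affine decision rules \cite{BGGN} have been applied to Volt/VAR control in
\cite{LTB,Jabr,AAST,NPJ}. Most recently, Kazi and Sundar \cite{KS} computed exact flexibility
margins for a prescribed affine architecture. These results analyse or optimize a chosen
class of controllers.

A comparison with all controllers leads to the containment of one zonotope in another. That
problem is coNP-complete in general \cite{KA}. Affine laws correspond to the linear sufficient
condition of Sadraddini and Tedrake \cite{ST}, which is known to be exact in special cases,
for example when the outer set is a parallelotope \cite{KSA}. Bertsimas, Iancu and Parrilo
\cite{BIP} proved optimality of affine policies for robust control with a scalar state, also
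by means of planar zonotopes. Exactness for all uncertainty sets at once is studied in
\cite{Univ}, and robust feasibility of passive tree networks in \cite{ALSV}. To our knowledge,
none of these results settles the case of a feeder with many limited inverters and two-sided
voltage bounds at every bus.

\subsection{Main Contributions}

We use the linearized model with load disturbances in a symmetric box. In contributions (2)
and (3), the box bounds either the bus-wise voltage disturbance, as in the program of
\cite{PC}, or the loads. In the second case the feeder segments must share one $R/X$ ratio.

\textbf{(1) Smaller certificates.} We reduce achievability under latency and ramp limits
exactly to a static condition (Lemma~\ref{lem:static}). Its affine restriction is a linear
program that strictly improves each certificate of \cite[Theorem~4]{PC} at every bus, under
the same disturbance assumptions and for any communication mask (Theorem~\ref{thm:lp}). For
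slowly varying loads and sufficiently large inverters, the improvement factor is unbounded
(Section~\ref{sec:gain}).

\textbf{(2) Optimality among all controllers on line feeders.} With full communication and no
service reactance at inverter buses, the program is necessary as well as sufficient
(Theorem~\ref{thm:line}). Inverter placement, inverter limits, disturbance bounds and segment
reactances are arbitrary. With service reactances, the loss at a bus is at most twice the
largest drop that its own inverter can cause on its own service line.

\textbf{(3) Optimal certificates on trees.} Service reactances can make all affine laws
suboptimal (Section~\ref{sec:gap}). Nevertheless, on every tree and with arbitrary service
lines, achievability can be decided and an optimal certificate computed in polynomial time
(Theorem~\ref{thm:tree}). The corresponding controller is centralized and solves a quadratic
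program online.

The affine restriction itself is the standard robust counterpart \cite{BGGN,ST}. Our
contribution lies in the converse statements and in the algorithm.

\section{Problem Formulation}

\subsection{Notation}
Inequalities and absolute values act entrywise, $\odot$ is the entrywise product, $e_i$ is the
$i$-th unit vector and $\one$ is the all-ones vector. We write $\sat_s$ for the projection of
$\R$ onto $[-s,s]$. Polygons are compact and convex, and may be segments or points.

\subsection{Radial Network Model}
The network is a tree with head $0$ and connection points $\mathcal N=\{1,\dots,N\}$. Point
$i$ has parent $\pi(i)$ and supplies customer $i$ through a service line. Let $r_i,x_i\ge0$ be
twice the resistance and reactance of the segment $(\pi(i),i)$, and let $r_i',x_i'\ge0$ be the
same quantities for the service line. Let $S_{ij}$ be the sum of $x_k$ over the segments
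common to the paths from $0$ to $i$ and from $0$ to $j$. Define $S^r$ in the same way from
$r$. The squared voltage deviations $y_i=\bar v^2-v_i^2$ satisfy
\begin{equation}\label{eq:model}
y=Hq+\phi+y_0\one,\qquad H=-S-\diag(x'),\qquad
\phi=-\bigl(S^r+\diag(r')\bigr)\rho-Hq_c .
\end{equation}
Here $q$ is the reactive power of the inverters, $\rho$ is the net active injection, $q_c$ is
the reactive consumption and $y_0$ is the deviation at the head. The inverter limits are
$|q|\le Q$, with $Q_i=0$ at buses without an inverter. A \emph{line feeder} is the case
$\pi(i)=i-1$, which is the model of \cite{PC}.

Suppose that $|\rho|\le\bar\rho$ and $|q_c|\le\bar q_c$. Then
$|\phi|\le\bar\phi:=(S^r+\diag(r'))\bar\rho+|H|\bar q_c$, as in \cite[Lemma~1]{PC}. We write
$\phi=E\omega$, with $\omega\in\R^M$ and $|\omega|\le\bar\omega$, in one of two ways:
\begin{itemize}
\item[(D1)] \emph{Bus-wise description:} $E=I$, $\omega=\phi$ and $\bar\omega=\bar\phi$. This
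is the set against which the program of \cite{PC} certifies.
\item[(D2)] \emph{Load description:} $E=[\,-S^r-\diag(r'),\ -H\,]$, $\omega=(\rho,q_c)$ and
$\bar\omega=(\bar\rho,\bar q_c)$.
\end{itemize}
In both cases $|E|\bar\omega=\bar\phi$. Optimality always refers to the chosen description.

\begin{assumption}\label{as:dist}
For all $t,t'\ge-h$ and all $j$, it holds that $|\omega_j(t)|\le\bar\omega_j$,
$|\omega_j(t)-\omega_j(t')|\le\nu_j|t-t'|$ and $y_0(t)\in[\underline y_0,\overline y_0]$.
Here $h\ge0$ and $\nu_j\in[0,\infty]$ are given. \hfill$\square$
\end{assumption}

Assumption~\ref{as:dist} is in force throughout. The value $\nu_j=\infty$ imposes no ramp
limit and recovers the setting of \cite{PC}. We put
$\eps=\max\{|\underline y_0|,|\overline y_0|\}$, and denote by $y^*$ an endpoint with
$|y^*|=\eps$.

\begin{definition}
A vector is \emph{local} if it equals $\pm(\alpha S+\alpha'I)e_i$ for some $i\in\mathcal N$
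and $\alpha,\alpha'\ge0$. A matrix is local if all its columns are. \hfill$\square$
\end{definition}

Under (D1), $E$ is always local. Under (D2), it is local if $r=\kappa x$ for some
$\kappa\ge0$, whatever the service lines are. Up to rounding of the tabulated data, the
five-customer benchmark of \cite{PC} has this property with $\kappa\approx0.073$.

\subsection{Problem Statement}

\begin{definition}
A \emph{controller with latency $h$} is any map $(\omega(\cdot),y_0(\cdot))\mapsto q(\cdot)$
for which $q(t)$ depends on $\omega$ only through its values on $[-h,t-h]$. It \emph{achieves}
$b\in\R^N$ if $|q(t)|\le Q$ and $|y(t)|\le b$ for all $t\ge0$ and all disturbances satisfying
Assumption~\ref{as:dist}. The set of all $b$ achieved by such controllers is $\mathcal B_h$.
\hfill$\square$
\end{definition}

This class contains every well-posed feedback of voltages delayed by $h$, with arbitrary
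memory and communication. For $h=0$ it contains the controllers of \cite{PC}. As in that
paper, $y_0$ is available without delay. We have three objectives:
\begin{itemize}
\item[(i)] Section~3 characterizes $\mathcal B_h$ by a static inequality.
\item[(ii)] Section~4 designs affine controllers and shows when they achieve all of
$\mathcal B_h$.
\item[(iii)] Section~5 optimizes over $\mathcal B_h$ on arbitrary trees when $E$ is local.
\end{itemize}

\section{Achievable Voltage Certificates}

We split each disturbance range into a part that can change during the latency and a part that
can be compensated. With the convention $\infty\cdot0=0$, let
\begin{equation}\label{eq:z}
\sigma_j=\min\{\bar\omega_j,\nu_jh\},\qquad s=\bar\omega-\sigma,\qquad
z_j(t)=\sat_{s_j}\bigl(\omega_j(t-h)\bigr).
\end{equation}
The vector $z$ replaces the virtual droop state of \cite{PC}. Under (D1) it is computed from
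measured voltages and issued commands, since $\omega=y-Hq-y_0\one$. Under (D2) it is computed
from the customers' meters. It satisfies
\begin{equation}\label{eq:track}
|z(t)|\le s,\qquad |\omega(t)-z(t)|\le\sigma,\qquad t\ge0 .
\end{equation}
Indeed, if $\sigma_j=\bar\omega_j$, then $z_j=0$. Otherwise the interval
$[\omega_j(t)-\sigma_j,\omega_j(t)+\sigma_j]$ contains $\omega_j(t-h)$ and meets
$[-s_j,s_j]$, so it also contains $z_j(t)$.

\begin{lemma}\label{lem:static}
Let $c=b-|E|\sigma$ and $F=[\,E\diag(s),\ \eps\one\,]$. The following are equivalent:
\begin{enumerate}
\item[(a)] $b\in\mathcal B_h$.
\item[(b)] For all $|a|\le s$ and $|a_0|\le\eps$, there exists $q$ with
\begin{equation}\label{eq:static}
|q|\le Q,\qquad |Hq+Ea+a_0\one|\le c .
\end{equation}
\item[(c)] It holds that $c\ge0$ and, for all $\lambda\in\R^N$,
\begin{equation}\label{eq:dual}
\Phi_c(\lambda):=c^\top|\lambda|+Q^\top|H\lambda|-\|F^\top\lambda\|_1\ge0 .
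\end{equation}
\end{enumerate}
In that case, $b$ is achieved by taking for $q(t)$ the solution of \eqref{eq:static} of least
Euclidean norm, with $(a,a_0)=(z(t),y_0(t))$. \hfill$\square$
\end{lemma}

\emph{Proof:} Assume (b). The stated controller has latency $h$ and gives
$y=(Hq+Ez+y_0\one)+E(\omega-z)$. By \eqref{eq:track}, $|y|\le c+|E|\sigma=b$, which is (a).

Assume (a). Fix $|a|\le s$ and let $y_0\equiv y^*$. For $|\delta|\le\sigma$, let $\omega$ equal
$a$ on $[-h,0]$, move linearly to $a+\delta$ on $[0,h]$, and stay there. (If $h=0$, then
$\delta=0$.) These signals are admissible, and they all produce the same $q=q(h)$. Hence
$|Hq+Ea+y^*\one+E\delta|\le b$ for every $|\delta|\le\sigma$. Maximizing each row over
$\delta$ gives \eqref{eq:static} for $(a,y^*)$. The set of $(a,a_0)$ for which
\eqref{eq:static} is solvable is convex and symmetric about the origin, so (b) follows.

Finally, (b) says that $c\ge0$ and
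$\{F\xi:|\xi|\le\one\}\subseteq\{w-Hq:|w|\le c,\ |q|\le Q\}$. Since $H$ is symmetric,
comparing support functions shows that this is (c). \hfill$\blacksquare$

A smoothing filter $\tau\dot\zeta=-\zeta+\omega(t-h)$, $\zeta(0)=\omega(-h)$, may be placed
before the saturation. Then $|\zeta-\omega|\le(h+\tau)\nu$, so all controllers designed below
for latency $h+\tau$ keep their certificates.

\section{Coordinated Control Design}

\subsection{Joint synthesis by linear programming}
Consider the controller
\begin{equation}\label{eq:ctrl}
q(t)=Gz(t)+g\,y_0(t),
\end{equation}
and a mask $\mathcal M$ that lists the pairs $(i,j)$ for which inverter $i$ may use $z_j$.
The mask is \emph{complete} if it contains all pairs. Given weights $w\ge0$, we solve
\[
\mathrm{(P)}\qquad
\left\{
\begin{aligned}
\min_{G,g,b}\quad& w^\top b\\
\text{s.t.}\quad& G_{ij}=0,\quad (i,j)\notin\mathcal M,\\
& |G|s+\eps|g|\le Q,\\
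& |E|\sigma+|E+HG|s+\eps|\one+Hg|\le b .
\end{aligned}
\right.
\]
With slack variables for the absolute values, (P) is a linear program with $O(NM)$ variables
and constraints. It is always feasible. Let $\mathcal L_h$ be the set of its feasible $b$.

For comparison, the program behind \cite[Theorem~4]{PC} certifies a vector $\tilde b$. Its
constraints imply, for $y'\in\{\underline y_0,\overline y_0\}$,
\begin{equation}\label{eq:PC}
\bar\phi+|y'\one+H(q_\phi+y'q_y)|\le\mu,\qquad |q_\phi+y'q_y|\le Q,\qquad
A\one+\mu\le\tilde b .
\end{equation}
Here $q_\phi,q_y,\mu$ and $A\ge0$ are decision variables. Its diagonal shaping constraint
forces $A_{ii}\ge\underline\alpha_ir_{z,i}>0$, where $r_z$ is its vector of invariant radii
and $\underline\alpha$ is a tuning vector.

\begin{theorem}\label{thm:lp}
For every tree, mask, latency and ramp limits, and for both \emph{(D1)} and \emph{(D2)}, the
following hold.
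\begin{enumerate}
\item[i)] For each feasible point of \emph{(P)}, the controller \eqref{eq:ctrl} achieves $b$.
Thus $\mathcal L_h\subseteq\mathcal B_h$.
\item[ii)] If $\tilde b$ is certified by \cite[Theorem~4]{PC}, then $\tilde b>\bar\phi$, and
$\mathcal L_h$ contains $\tilde b-A\one$, which is strictly smaller than $\tilde b$ at every
bus.
\item[iii)] If $h>0$ and all $\nu_j=\infty$, then $\mathcal L_h=\mathcal B_h$.
\hfill$\square$
\end{enumerate}
\end{theorem}

\emph{Proof:} i) We have $y=E(\omega-z)+(E+HG)z+(\one+Hg)y_0$. The bounds on $y$ and $q$ now
follow from \eqref{eq:track} and $|y_0|\le\eps$.

ii) By \eqref{eq:PC}, $\tilde b\ge\bar\phi+A\one>\bar\phi$. Take $G=0$ and
$g=(q_\phi+y^*q_y)/y^*$, or $g=0$ if $\eps=0$. Then $\eps|g|\le Q$, and the left side of the
last constraint of (P) equals $\bar\phi+\eps|\one+Hg|\le\mu\le\tilde b-A\one$.

iii) Here $s=0$. For $b\in\mathcal B_h$, let $q$ solve \eqref{eq:static} with
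$(a,a_0)=(0,\eps)$. Take $G=0$ and $g=q/\eps$, or $g=0$ if $\eps=0$. \hfill$\blacksquare$

Part iii) shows that delayed measurements cannot help against loads that may jump across their
whole range. They become useful when $s\ne0$, and we turn to this case next.

\subsection{Optimality on line feeders}
Condition \eqref{eq:dual} tests one vector $\lambda$ against all disturbances. The dual of (P)
is free to choose a different vector for each disturbance, which is why (P) can be
conservative. The following decomposition shows that this freedom gains nothing on a line. It
is similar in spirit to the sums-of-circuits theorem of Seymour \cite{Sey}, which we do not
use.

\begin{lemma}\label{lem:dec}
Consider a line feeder and $\beta,\gamma\in\R^N_{\ge0}$, and let
$C=\{\lambda:|\lambda|\le\beta,\ |S\lambda|\le\gamma\}$. There are finitely many vectors
$\hat\lambda^k\in\R^N$ such that
\begin{equation}\label{eq:dec}
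\sum_k|a^\top\hat\lambda^k|=\max_{\lambda\in C}a^\top\lambda
\end{equation}
holds simultaneously for all local vectors $a$ and for $a=\one$. \hfill$\square$
\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

\begin{proposition}\label{prop:aff}
Consider a line feeder and a matrix $F$ whose columns $F_j$ are local or multiples of $\one$.
Suppose that for every $|\xi|\le\one$ there exists $q$ with $|q|\le Q$ and $|F\xi-Sq|\le c$.
Then there is a matrix $\Gamma$ with $|\Gamma|\one\le Q$ and $|F-S\Gamma|\one\le c$.
\hfill$\square$
\end{proposition}

\emph{Proof:} The hypothesis gives $c\ge0$ and, by comparing support functions,
\begin{equation}\label{eq:one}
\sum_j|F_j^\top\lambda|\le c^\top|\lambda|+Q^\top|S\lambda|\qquad\text{for all }\lambda .
\end{equation}
Suppose that no $\Gamma$ exists. Then $F$ lies outside the compact convex set
$\{W+S\Gamma:|W|\one\le c,\ |\Gamma|\one\le Q\}$. Strict separation yields vectors $\lambda^j$,
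one for each column, such that
\[
\sum_jF_j^\top\lambda^j>c^\top\beta+Q^\top\gamma,\qquad
\beta_i:=\max_j|\lambda_i^j|,\qquad \gamma_i:=\max_j|(S\lambda^j)_i| .
\]
Apply Lemma~\ref{lem:dec} to these $\beta,\gamma$. The vectors $e_i$ and $Se_i$ are local, so
$\sum_k|\hat\lambda^k|\le\beta$ and $\sum_k|S\hat\lambda^k|\le\gamma$. Each $\lambda^j$ lies
in $C$. Using \eqref{eq:dec} and then \eqref{eq:one}, we obtain
\[
\sum_jF_j^\top\lambda^j\le\sum_k\sum_j|F_j^\top\hat\lambda^k|
\le\sum_k\bigl(c^\top|\hat\lambda^k|+Q^\top|S\hat\lambda^k|\bigr)
\le c^\top\beta+Q^\top\gamma ,
\]
which is a contradiction. \hfill$\blacksquare$

\begin{theorem}\label{thm:line}
Consider a line feeder with the complete mask.
\begin{enumerate}
\item[i)] If $E$ is local and $x_i'=0$ whenever $Q_i>0$, then $\mathcal L_h=\mathcal B_h$.
Hence an optimal solution of \emph{(P)} minimizes $w^\top b$ over all controllers with
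latency $h$.
\item[ii)] For arbitrary impedances, let $\hat E$ be any local matrix of the same size as $E$,
and put $\eta=x'\odot Q+|E-\hat E|s$. Then $b\in\mathcal B_h$ implies
$b+2\eta\in\mathcal L_h$. \hfill$\square$
\end{enumerate}
\end{theorem}

\emph{Proof:} We first prove ii). Let $b\in\mathcal B_h$ and $c=b-|E|\sigma$. Every solution
of \eqref{eq:static} satisfies $|\hat Ea+a_0\one-Sq|\le c+\eta$. By Lemma~\ref{lem:static},
Proposition~\ref{prop:aff} therefore applies to $[\,\hat E\diag(s),\ \eps\one\,]$ and
$c+\eta$. Divide the columns of $\Gamma$ by $s_1,\dots,s_M,\eps$, taking a zero column where
the divisor vanishes. This gives $G$ and $g$ with
\[
|G|s+\eps|g|\le Q,\qquad |\hat E-SG|s+\eps|\one-Sg|\le c+\eta .
\]
Since $H=-S-\diag(x')$, it follows that
\[
|E+HG|s+\eps|\one+Hg|\le c+\eta+|E-\hat E|s+x'\odot(|G|s+\eps|g|)\le c+2\eta ,
\]
which proves ii). Under the hypotheses of i), the choice $\hat E=E$ gives $\eta=0$. The
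reverse inclusion is Theorem~\ref{thm:lp}~i). \hfill$\blacksquare$

In the setting of i), if (P) cannot meet a voltage specification, then no nonlinearity, memory
or online optimization can meet it. If $E$ is local but service reactances are present, the
loss at bus $i$ is at most $2x_i'Q_i$, so it does not accumulate along the feeder. When several
line feeders share a head, both \eqref{eq:static} and (P) split by feeder. The theorem then
applies with communication inside each feeder only.

\section{Exact Synthesis on General Radial Networks}

We now allow branching and arbitrary service lines, and work directly with \eqref{eq:dual}.
The function $\Phi_c$ is a difference of convex functions, so a plain dynamic program for it
has no evident polynomial size bound. Locality gives the value function of each subtree a
special shape. It is concave on one quadrant, and on the adjacent quadrant only its convex
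hull matters. Both objects have linear size.

\begin{lemma}\label{lem:alg}
Consider any tree. Let $E$ be local, and let all data, including the coefficients
$\alpha,\alpha'$ of its columns, be rational. For rational $c\ge0$, one can in polynomial time
either confirm \eqref{eq:dual} for all $\lambda$ or find a rational $\lambda$ with
$\Phi_c(\lambda)<0$. \hfill$\square$
\end{lemma}

\emph{Proof:} See Appendix. \hfill$\blacksquare$

\begin{theorem}\label{thm:tree}
Consider any tree with arbitrary service lines and inverter limits. Let $E$ be local and the
data rational. Then membership in $\mathcal B_h$ can be decided in polynomial time. For
rational $w\ge0$, a minimizer of $w^\top b$ over $\mathcal B_h$ can be computed in polynomial
time, and the controller of Lemma~\ref{lem:static} achieves it. \hfill$\square$
\end{theorem}

\emph{Proof:} The hyperplanes $\lambda_i=0$, $(H\lambda)_i=0$ and $(F^\top\lambda)_j=0$ divide
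$\R^N$ into pointed cones that do not depend on $b$. On each of them $\Phi_c$ is linear, so
\eqref{eq:dual} needs to hold only on their extreme rays. By Cramer's rule, these rays have
generators of polynomial encoding length. For fixed $\lambda$, \eqref{eq:dual} is a linear
inequality in $b$. By Lemma~\ref{lem:static}, $\mathcal B_h$ is thus a polyhedron defined by
inequalities that each have polynomial encoding length. It is nonempty and contained in
$\R^N_{\ge0}$, so the minimum exists.

Checking $c\ge0$ and applying Lemma~\ref{lem:alg} either confirms $b\in\mathcal B_h$ or
produces a valid inequality that $b$ violates. For a rational polyhedron with a known bound on
the encoding length of its defining inequalities, such a separation oracle permits exact
linear optimization in oracle-polynomial time \cite[Theorem~6.4.9]{GLS}. \hfill$\blacksquare$

Under (D1), Theorem~\ref{thm:tree} covers the full network model of \cite{PC}, including sparse
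inverter placement. Unlike \eqref{eq:ctrl}, its controller solves a convex quadratic program
online.

\section{Analytical Examples}

\subsection{A uniform feeder with sparse inverter placement}\label{sec:gain}
Take a line feeder with $N=nm$ buses, $x_i=x>0$, no service impedances and $\eps=0$. Let the
only loads be reactive, with a common bound $\bar q_c>0$ and ramp limit $\nu$, so that we may
take $E=S$. Suppose that $Q_i\ge m\bar q_c$ at the buses $m,2m,\dots,nm$. Choose
$G_{km,j}=\max\{0,1-|j-km|/m\}$, and let all other rows of $G$ vanish. The row sums are at
most $m$, so the inverter limits hold.

Row $i$ of $SG$ is the linear interpolant of $j\mapsto x\min\{i,j\}$ on the grid
$0,m,\dots,nm$. Hence $S-SG\ge0$, and its $i$-th row sum is $xl(m-l)/2\le xm^2/8$, where
$l=i\bmod m$. Since $\bar\phi_N=\bar q_cxN(N+1)/2$, program (P) has a feasible $b$ with
\[
\max_ib_i\le\Bigl(\frac{\nu h}{\bar q_c}+\frac1{4n^2}\Bigr)\bar\phi_N .
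\]
The factor in parentheses can be arbitrarily small. In contrast, \eqref{eq:PC} forces
$\tilde b_N\ge\bar\phi_N$, however large the inverters are and however slowly the loads move.

\subsection{A four-customer feeder on which affine laws are suboptimal}\label{sec:gap}
Take a line feeder with $x=(1,0,0,0)$, $x'=(0,1,1,1)$, $Q=\one$ and $h=\eps=0$. Use (D1) with
$\bar\phi=(0,1,1,1)$. With $u=\one^\top q$, we have $y_1=-u$ and $y_k=\omega_k-u-q_k$ for
$k=2,3,4$. Thus $b=(\frac12,0,0,0)$ is met exactly when
\[
q_k=\omega_k-u\in[-1,1],\qquad q_1=4u-(\omega_2+\omega_3+\omega_4)\in[-1,1],\qquad
|u|\le\tfrac12 .
\]
At the vertices $(\omega_2,\omega_3,\omega_4)=\pm(1,1,1)$, the value $u=\pm\frac12$ works. At
the six other vertices, $u=0$ works and is the only choice. By convexity and
Lemma~\ref{lem:static}, $b\in\mathcal B_0$.

The six vertices affinely span $\R^3$. An affine law would therefore have $u\equiv0$, and
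hence $q_1=-3$ at $(1,1,1)$. So $b\notin\mathcal L_0$, and the condition on $x'$ in
Theorem~\ref{thm:line}~i) cannot be dropped.

\section{Conclusion}

For bus-wise disturbance boxes, and for load boxes with a uniform feeder $R/X$ ratio, we
replaced the sufficient conditions of \cite{PC} by exact ones. On line feeders with full
communication and no service reactance at the inverters, one linear program gives a controller
that is optimal among all controllers with the same latency. On general trees, optimal
certificates can be computed in polynomial time. For load boxes with nonuniform $R/X$ and
$s\ne0$, our only optimality guarantee is the additive bound of Theorem~\ref{thm:line}~ii) on
line feeders. Optimality under incomplete masks when $s\neq0$, asymmetric load intervals and
the nonlinear power flow equations are not settled here.

\section{Appendix}

For $\lambda\in\R^N$, let $f_i$ be the sum of $\lambda_k$ over the subtree rooted at $i$, and
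let $p=S\lambda$. By the definition of $S$,
\begin{equation}\label{eq:rec}
p_0=0,\qquad p_i=p_{\pi(i)}+x_if_i .
\end{equation}
If $a=\pm(\alpha S+\alpha'I)e_i$, then $a^\top\lambda=\pm(\alpha p_i+\alpha'\lambda_i)$.

\medskip
\emph{Proof of Lemma~\ref{lem:dec}:} On a line, $\lambda_i=f_i-f_{i+1}$ with $f_{N+1}=0$, and
$\one^\top\lambda=f_1$. Let
\[
T_i=\{(p_i,f_i,f_{i+1}):\lambda\in C\}.
\]
This polytope is symmetric about the origin. We denote its coordinates by $(p,u,v)$, and its
projections to $(p,u)$ and $(p,v)$ by $Z_i^-$ and $Z_i^+$. By \eqref{eq:rec}, $Z_{i+1}^-$ is
the image of $Z_i^+$ under $(p,v)\mapsto(p+x_{i+1}v,v)$. We decompose each $T_i$ and then glue
the decompositions together.

\emph{Step 1: Monotonicity.} Let $B=\one^\top\beta$. Let $U_i$ be the set of pairs $(p_i,f_i)$
obtained through \eqref{eq:rec} from $f_1,\dots,f_i\in[-B,B]$, subject to
$|f_k-f_{k+1}|\le\beta_k$ for $k<i$ and $|p_k|\le\gamma_k$ for $k\le i$. Let $D_i$ be the set
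of pairs $(p_i,f_{i+1})$ that can be continued downstream through \eqref{eq:rec} to
$f_{N+1}=0$, subject to $|f_k-f_{k+1}|\le\beta_k$ for $k>i$ and $|p_k|\le\gamma_k$ for
$k\ge i$. Both sets are polygons. The bounds $|f_k|\le B$ hold on $C$, so
\begin{equation}\label{eq:T}
T_i=\{(p,u,v):(p,u)\in U_i,\ (p,v)\in D_i,\ |u-v|\le\beta_i\}.
\end{equation}

Call a polygon \emph{increasing} if each of its edges is parallel to a vector of
$\R^2_{\ge0}$. A segment counts as its own edge. Three operations preserve this property:
adding a vertical segment, intersecting with a horizontal or vertical strip, and applying the
shear $(p,f)\mapsto(p+xf,f)$ with $x\ge0$. Indeed, the first two create only horizontal or
vertical new edge directions, and the third maps $\R^2_{\ge0}$ into itself.

The set $U_1$ lies on the line spanned by $(x_1,1)$, and $U_{i+1}$ arises from $U_i$ by these
operations. So every $U_i$ is increasing. After the reflection $f\mapsto-f$, the set $D_{i-1}$
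arises from $D_i$ by the same operations, starting from
$D_N=[-\gamma_N,\gamma_N]\times\{0\}$. Write $[u_-(p),u_+(p)]$ and $[v_-(p),v_+(p)]$ for the
vertical sections of $U_i$ and $D_i$. We conclude that $u_\pm$ are nondecreasing and $v_\pm$
are nonincreasing.

\emph{Step 2: One bus.} Let $[-m,m]$ be the range of $p$ on $T_i$. By \eqref{eq:T}, the section
of $T_i$ at $p\in[-m,m]$ has the componentwise greatest point
\[
\chi(p)=\bigl(p,\ \min\{u_+(p),v_+(p)+\beta_i\},\ \min\{v_+(p),u_+(p)+\beta_i\}\bigr).
\]
The map $\chi$ is continuous and piecewise affine. At $\chi(p)$ we have
$u-v=\sat_{\beta_i}(u_+(p)-v_+(p))$, which is nondecreasing in $p$ by Step~1. The maximum of
$u-v$ over the section is $\min\{\beta_i,u_+(p)-v_-(p)\}$, which is also nondecreasing. Hence
some point $\chi^*\in T_i$ maximizes both $p$ and $u-v$. By symmetry, $-\chi(-m)$ is the
componentwise least point of the section at $m$.

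Consider the polygonal path that follows $\chi$ from $p=-m$ to $p=m$, goes straight to
$\chi^*$, and then goes straight to $-\chi(-m)$. Let $\mathcal E_i$ be the family of its edge
vectors, each multiplied by $\frac12$. We claim that
\begin{equation}\label{eq:loc}
\sum_{e\in\mathcal E_i}|\ell(e)|=\max_{T_i}\ell
\end{equation}
for every linear form $\ell$ that depends only on $(p,u)$, or only on $(p,v)$, or equals
$\alpha p+\alpha'(u-v)$ with $\alpha,\alpha'\ge0$. The left side is half the total variation
of $\ell$ along the path.

On the last two legs, $p=m$ and both $u$ and $v$ are nonincreasing. So the projection of the
path to $(p,u)$ runs along the upper boundary of $Z_i^-$ and then down its right side. Together
with its negative, it goes once around the boundary of $Z_i^-$, or back and forth once if
$Z_i^-$ is a segment. A linear form has total variation $4\max_{Z_i^-}\ell$ on this loop, and
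half of that on the path. This proves \eqref{eq:loc} for the first type of form. The second
type is treated in the same way with $Z_i^+$.

A form of the third type is nondecreasing along the path up to $\chi^*$ and nonincreasing
afterwards. Its values at the two ends are opposite. Its total variation is therefore
$2\ell(\chi^*)=2\max_{T_i}\ell$, which proves the claim.

\emph{Step 3: Gluing.} A finite family of vectors $e\in\R^2$ \emph{generates} a polygon $Z$ if
$Z=\sum_e[-e,e]$, or equivalently if $\sum_e|\ell(e)|=\max_Z\ell$ for all linear $\ell$. By
\eqref{eq:loc}, the two projections of $\mathcal E_i$ generate $Z_i^-$ and $Z_i^+$.

To \emph{refine} a family of vectors, in any dimension, means to change signs of members and to
split members $e$ into $\theta e$ and $(1-\theta)e$ with $0<\theta<1$. Refinement changes no
sum $\sum_e|\ell(e)|$. In a family that generates $Z$, the members parallel to a given
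direction have total length equal to half the length of an edge of $Z$ in that direction, or
zero if there is no such edge. So any two families that generate $Z$ can be refined until their
nonzero members coincide, with multiplicity.

We construct by induction a family $\mathcal G_i$ of tuples $(f_1,\dots,f_{i+1})$, with
$p_1,\dots,p_i$ defined by \eqref{eq:rec}, such that
\begin{equation}\label{eq:glue}
\sum_{\mathcal G_i}|\ell(p_k,f_k,f_{k+1})|=\sum_{e\in\mathcal E_k}|\ell(e)|
\qquad\text{for all }k\le i\text{ and all linear }\ell .
\end{equation}
The members of $\mathcal E_1$ satisfy $p=x_1u$, so their pairs $(u,v)$ form $\mathcal G_1$.
Given $\mathcal G_i$, its pairs $(p_i+x_{i+1}f_{i+1},f_{i+1})$ generate $Z_{i+1}^-$. So do the
pairs $(p,u)$ of $\mathcal E_{i+1}$. Refine $\mathcal G_i$ and $\mathcal E_{i+1}$ until their
nonzero pairs are matched one to one. Then form $\mathcal G_{i+1}$ as follows:
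\begin{itemize}
\item extend each tuple matched with $(p,u,v)$ by $f_{i+2}=v$;
\item extend each tuple whose pair is zero by $f_{i+2}=0$;
\item add the tuple $(0,\dots,0,v)$ for each member $(0,0,v)$ of $\mathcal E_{i+1}$.
\end{itemize}
This family satisfies \eqref{eq:glue}.

Since $v=0$ on $T_N$, every member of $\mathcal G_N$ has $f_{N+1}=0$. It therefore corresponds
to the vector $\hat\lambda$ with $\hat\lambda_i=f_i-f_{i+1}$. Now \eqref{eq:loc} and
\eqref{eq:glue} give \eqref{eq:dec}. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:alg}:} Assign each column of $E$ to a bus at which it is local,
and let $J_i$ index the columns assigned to $i$. Then
\[
\Phi_c(\lambda)=\sum_i\psi_i(p_i,\lambda_i)-\eps|\one^\top\lambda|,\qquad
\psi_i(p,f)=c_i|f|+Q_i|p+x_i'f|-\sum_{j\in J_i}s_j|\alpha_jp+\alpha_j'f| .
\]

\emph{Step 1: Recursion.} For continuous, even, positively homogeneous and piecewise linear
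functions on $\R^2$, define
\[
(\Psi_1\oplus\Psi_2)(p,f)=\inf_{f_1+f_2=f}\bigl\{\Psi_1(p,f_1)+\Psi_2(p,f_2)\bigr\},
\qquad \Psi^x(p,f)=\Psi(p+xf,f),
\]
and write $d=\Psi(0,1)$. We process the tree from the leaves. At bus $i$, we merge $\psi_i$
with the functions of its children by $\oplus$, one at a time, and then apply
$(\cdot)^{x_i}$. At the head, we merge the functions of its children. Each function $\Psi$
obtained in this way belongs to a block of buses. By \eqref{eq:rec}, $\Psi(p,f)$ is the least
value of $\sum\psi_k$ over the block, given the potential $p$ at its point of attachment and
the total $\sum\lambda_k=f$ over the block.

Suppose that $d_1+d_2<0$ at a merge. Take optimal assignments of the two blocks for
$(p,f)=(0,1)$ and $(0,-1)$, and put $\lambda=0$ elsewhere. The total is zero, so the potentials
vanish at the point of attachment and at all other buses outside the two blocks. Thus
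$\Phi_c(\lambda)=d_1+d_2<0$, and we stop.

Suppose instead that $d_1+d_2\ge0$. As a function of $f_1$, the objective in $\oplus$ has
slopes $\pm(d_1+d_2)$ at $\pm\infty$. So the infimum is attained with $f_1$ or $f_2$ equal to
one of finitely many fixed multiples of $p$. The merged function is therefore of the same
class, and it has $d=\min\{d_1,d_2\}$. If we never stop, the final function satisfies
$\Psi(0,f)=d|f|$. In that case $\Phi_c\ge0$ if and only if $d\ge\eps$.

\emph{Step 2: Stored data.} For each $\Psi$ we store two finite lists $\mathcal A$ and
$\mathcal P$ of pairs, with the following properties:
\begin{itemize}
\item[(I1)] $\Psi(p,f)=\min_{(u,v)\in\mathcal A}(up+vf)$ for all $p,f\ge0$.
\item[(I2)] Each $(\theta,\zeta)\in\mathcal P$ has $\theta\ge0$ and $\zeta\ge\Psi(1,-\theta)$.
\item[(I3)] For every $\theta\ge0$, the point $(\theta,\Psi(1,-\theta))$ lies in
$\Pi:=\conv\mathcal P+\cone\{(0,1),(1,d)\}$.
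\end{itemize}
By (I1), $d=\min_{\mathcal A}v$ and $\Psi(1,0)=\min_{\mathcal A}u$. By (I2) and (I3),
\begin{equation}\label{eq:conj}
\min_{\theta\ge0}\{\Psi(1,-\theta)+v\theta\}
=\min_{(\theta,\zeta)\in\mathcal P}(\zeta+v\theta)=:m(v)\qquad\text{for }v\ge-d .
\end{equation}
Since $x_i',\alpha_j,\alpha_j'\ge0$, the function $\psi_i$ is linear on $p,f\ge0$. Its list
$\mathcal A$ thus has one member. Its list $\mathcal P$ consists of the points of the graph of
$\theta\mapsto\psi_i(1,-\theta)$ at $0$ and at the positive breakpoints. This graph has final
slope $d$, so (I3) holds.

\emph{Step 3: Merging.} For $\Psi=\Psi_1\oplus\Psi_2$ with $d_1+d_2\ge0$, put
\begin{align*}
\mathcal A&=\{(u+m_2(v),v):(u,v)\in\mathcal A_1\}\cup\{(u+m_1(v),v):(u,v)\in\mathcal A_2\},\\
\mathcal P&=(\mathcal P_1+\mathcal P_2)\cup\{(0,\Psi(1,0))\}.
\end{align*}
Formula \eqref{eq:conj} applies because $v\ge d_1\ge-d_2$ on $\mathcal A_1$, and symmetrically
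on $\mathcal A_2$.

For (I1), by homogeneity and continuity it suffices to take $p=1$ and $f\ge0$. The objective is
concave on $0\le f_1\le f$, so we may restrict to $f_2\le0$ or $f_1\le0$. For $f_2=-\theta\le0$
it equals $\min_{\mathcal A_1}(u+vf+v\theta)+\Psi_2(1,-\theta)$. Minimizing over $\theta$ by
\eqref{eq:conj} gives the first part of $\mathcal A$. The case $f_1\le0$ gives the second part.
Property (I2) follows from the definition of $\oplus$.

For (I3), note that $\Pi_1+\Pi_2\subseteq\Pi$, since $d\le d_1$ and $d\le d_2$. Take an optimal
split $f_1+f_2=-\theta$ at $p=1$. If $f_1,f_2\le0$, then
$(\theta,\Psi(1,-\theta))\in\Pi_1+\Pi_2$. Otherwise, say $f_1>0$, and let
$\theta_2=-f_2>\theta$. The function
\[
\theta'\longmapsto\Psi_1(1,\theta_2-\theta')+\Psi_2(1,-\theta_2),\qquad
0\le\theta'\le\theta_2 ,
\]
is concave by (I1) and equals $\Psi(1,-\theta)$ at $\theta'=\theta$. Its value at $0$ is at
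least $\Psi(1,0)$, and the point of its graph at $\theta_2$ lies in $\Pi_1+\Pi_2$. So both
ends of its graph lie in $\Pi$. The graph lies on or above the chord between them, and hence
in $\Pi$.

\emph{Step 4: Crossing a segment.} If $x=0$, nothing changes. For $x>0$, put
\[
\mathcal A^x=\{(u,v+xu):(u,v)\in\mathcal A\},\qquad
\mathcal P^x=\Bigl\{\frac{(\theta,\zeta)}{1+x\theta}:(\theta,\zeta)\in\mathcal P\Bigr\}
\cup\Bigl\{\frac{(1,d)}{x}\Bigr\}.
\]
Property (I1) follows by substitution, and $d^x=\Psi(x,1)$. Property (I2) follows from
\[
\Psi^x\Bigl(1,-\frac{\theta}{1+x\theta}\Bigr)=\frac{\Psi(1,-\theta)}{1+x\theta},\qquad
\Psi^x\Bigl(1,-\frac1x\Bigr)=\frac dx .
\]
For (I3), consider first the graph of $\Psi^x(1,-\,\cdot\,)$ over $[0,1/x)$. It is the image of
the old graph under $(\theta,\zeta)\mapsto(\theta,\zeta)/(1+x\theta)$. Write a point of the old
graph as
\[
(\theta,\zeta)=\sum_ka_k(\theta_k,\zeta_k)+a'(1,d)+a''(0,1),
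\]
with $(\theta_k,\zeta_k)\in\mathcal P$, nonnegative coefficients and $\sum_ka_k=1$. Then
$1+x\theta=\sum_ka_k(1+x\theta_k)+a'x$. So its image is a convex combination of points of
$\mathcal P^x$ plus a nonnegative multiple of $(0,1)$. For $\theta\ge1/x$, evenness and the
superadditivity implied by (I1) give
\[
\Psi^x(1,-\theta)=\Psi\bigl((0,\tfrac1x)+(\theta-\tfrac1x)(x,1)\bigr)
\ge\tfrac dx+(\theta-\tfrac1x)\,d^x .
\]
This completes (I3).

\emph{Step 5: Complexity and recovery of $\lambda$.} After each operation we keep only the
vertices of $\conv\mathcal P$, which preserves (I2) and (I3). A Minkowski sum of two polygons
has at most as many vertices as the two summands together. Hence a merge gives
$|\mathcal A|\le|\mathcal A_1|+|\mathcal A_2|$ and
$|\mathcal P|\le|\mathcal P_1|+|\mathcal P_2|+1$, and a segment adds at most one point. There
are at most $2N$ operations, so every list has $O(N+M)$ members.

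Write the stored pairs in homogeneous integer coordinates. Each new pair is a linear function
of one earlier pair, or a bilinear function of two pairs from disjoint blocks. The coefficients
depend at most on the current $x_i$. Encoding lengths therefore add along the tree and stay
polynomial.

Finally, record how each pair was formed. By induction on Steps 2--4, a pair
$(\theta,\zeta)\in\mathcal P$ determines an assignment of its block for $(p,f)=(1,-\theta)$
with value at most $\zeta$. Likewise, a pair $(u,v)\in\mathcal A$ determines, for each
$p,f\ge0$, an assignment with value at most $up+vf$. For example, the pair $(u+m_2(v),v)$ sends
$(p,f+\theta p)$ to the first block and $(p,-\theta p)$ to the second, where $(\theta,\zeta)$
attains $m_2(v)$. Each entry of the assignment results from $O(N)$ linear maps whose
coefficients have polynomial encoding length. Applying this at $(p,f)=(0,1)$, and changing the
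sign where needed, produces in polynomial time the vector $\lambda$ required when a test of
Step~1 fails. \hfill$\blacksquare$

\end{document}
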